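\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\diag}{diag}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}
\title{Spectral Densities at the Origin for Polynomials in Gaussian and Truncated Unitary Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We investigate the limiting distribution of the squared singular values of a fixed noncommutative polynomial, without adjoints, in independent complex Gaussian and truncated unitary matrices. For Gaussian matrices we show that the algebraic equation of the Fuss-Catalan distribution of order $r$ persists, on the negative axis, as a sharp inequality for every polynomial of degree $r$ with normalized leading part. This bounds the mass near the origin with the optimal exponent $1/(r+1)$ and an absolute constant. For mixtures of both types, normalized to unit variance and with limiting truncation ratios larger than one, we prove that either there is a gap at the origin or the density behaves like $x^{-\kappa/(\kappa+1)}$. The number $\kappa\in\frac12\mathbb{N}$ is a pole order of the inverse of the polynomial and does not depend on the types of the matrices. For homogeneous polynomials it is the number of irreducible factors.
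\end{abstract}

\section{Introduction}

This paper is concerned with the small singular values of random matrices of the form
\begin{equation}\label{model}
Y_p=p(R_1,\ldots,R_m),
\end{equation}
where $p=\sum_\sigma p_\sigma X_\sigma$ is a fixed nonzero complex polynomial in noncommuting variables $X_1,\ldots,X_m$, and $X_\sigma=X_{\sigma_1}\cdots X_{\sigma_j}$ for a word $\sigma$ of length $|\sigma|=j$. Adjoints do not occur. The $n\times n$ matrices $R_i$ are independent, and each is of one of two types. Either $R_i=n^{-1/2}G_i$ with a standard complex Gaussian matrix $G_i$, in which case we put $k_i=\infty$, or $R_i=\sqrt{k_i}\,T_i$, where $T_i$ is the upper left block of a Haar unitary matrix of size $\ell_i$ and $\ell_i/n\to k_i\in(1,\infty)$. As $n\to\infty$, these matrices converge in $*$-distribution to free elements $c_1,\ldots,c_m$ of a tracial $W^*$-probability space with $\tau(c_i^*c_i)=1$, see \cite{AGZ}. Hence the eigenvalue distribution of $Y_p^*Y_p$ converges weakly, almost surely, to the distribution $\mu_p$ of $p(c)^*p(c)$. We write
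\[w(z)=z\int\frac{d\mu_p(x)}{z-x}.\]

Products are well understood. For a product of $r$ Gaussian matrices, $\mu_p$ is the Fuss-Catalan distribution $FC_r$ (see, e.g., \cite{PZ}), which is determined by
\begin{equation}\label{FC}
w^{r+1}=z(w-1).
\end{equation}
If $s$ of the factors are replaced by matrices $T_i$ with $k_i=2$, the right-hand side acquires the factor $(w+1)^s$. From this equation Neuschel \cite{Neu} derived explicit formulas for the densities and found that they behave like $x^{-r/(r+1)}$ at the origin, for every $s$. Thus the origin counts the factors of a product and ignores their type.

For general polynomials much less is known. In the Gaussian case $w$ is algebraic and $\mu_p$ has no atom at the origin \cite{SS}, so that any singularity there has a rational exponent. The H\"older estimates of Banna and Mai \cite{BM} bound $\mu_p([0,x])$ with an exponent which is exponentially small in the degree, and Miyagawa \cite{Miy} has characterized the presence of a gap. For homogeneous polynomials, Kemp and Speicher \cite{KS} bound the moments by Fuss-Catalan numbers, which controls the large singular values. Exact exponents were found by Kr\"uger and Renfrew \cite{KR} for Hermitian block matrices with a variance profile, in terms of the longest chain of indecomposable blocks. Kargin has characterized the non-singular matrix semicircular elements \cite{Kar1} and has related the singularities of binary ones to poles of inverse matrix pencils \cite{Kar2}. For finite $n$, polynomial lower bounds on the least singular value are obtained in \cite{Han,CKMYZ} by a reduction to irreducible linear pencils, a reduction which we use as well.

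Our aim is to extend the picture found for products to all polynomials. In Section 2 we derive a finite-dimensional variational formula for the logarithmic potential of $\mu_p$. In Section 3 we apply it to Gaussian matrices. Let $p$ have degree $r\geq1$ and let its coefficients of degree $r$ form a unit vector. In Theorem \ref{extremal} we prove that \eqref{FC} survives as the inequality
\begin{equation}\label{introineq}
w(z)^{r+1}\leq z\,(w(z)-1),\qquad z<0,
\end{equation}
whatever the terms of lower degree are. In this sense no polynomial of degree $r$ is more singular than the product. The same theorem gives, for every polynomial of degree $r$ in Gaussian matrices,
\[\mu_p\big([0,\epsilon\|p\|_2^2]\big)\leq 18\,\epsilon^{1/(r+1)},\qquad \|p\|_2^2=\sum_\sigma|p_\sigma|^2=\int x\,d\mu_p(x).\]
This is a free counterpart of the Carbery-Wright inequality \cite{CW}. The exponent is optimal, and the constant depends neither on the degree nor on the number of variables.

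In Section 4 we allow both types of matrices and determine the singularity of each individual polynomial. We define an order $\kappa\in\{0,\frac12,1,\frac32,\ldots\}$ of the noncommutative rational function $p^{-1}$, in which the numbers $k_i$ play no role. Theorem \ref{main} states that $\mu_p$ has a gap at the origin if $\kappa=0$, and that otherwise
\[\frac{d\mu_p}{dx}(x)\sim C\,x^{-\kappa/(\kappa+1)},\qquad x\to0+,\]
with a constant $C>0$. In Section 5 we evaluate $\kappa$ for irreducible, homogeneous and univariate polynomials. It never exceeds the number of irreducible factors of $p$, and it equals this number if $p$ is homogeneous. For $p=X_1\cdots X_r$ we recover the exponent of \cite{Neu}.

\section{Logarithmic potentials of singular values of linear pencils}

A \emph{pencil} of size $d$ is an expression $L=L_0+\sum_iL_iX_i$ with $d\times d$ matrices $L_i$. Sums over $i$ run from $1$ to $m$ unless stated otherwise, and superscripts denote blocks. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_2$ for the Euclidean norm of all entries or coefficients. The pencils $gLh$ with $g,h\in GL_d(\mathbb{C})$ are called \emph{equivalent} to $L$. With the unnormalized trace $\tr$ and $\Tr=\tr\otimes\tau$ we put
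\[\Lambda(L)=\Tr\log\big(L(c)^*L(c)\big)\in[-\infty,\infty).\]
By the multiplicativity of the Fuglede-Kadison determinant, $\Lambda(gLh)=\Lambda(L)+\log|\det g\det h|^2$, and $\Lambda$ is additive over the diagonal blocks of a block triangular pencil.

For a positive definite matrix $V$ let $\eta(V)=\tr(V-1-\log V)\geq0$. A pair $(B,E)$ of a pencil and a matrix $E\geq0$ is \emph{admissible} if $E+\sum_iB_i^*B_i>0$. Let $\Theta=(\Theta_1,\ldots,\Theta_m)$ range over tuples of positive definite matrices, where $\Theta_i=1$ and $k_i\eta(\Theta_i)=0$ whenever $k_i=\infty$. We define
\begin{gather*}
W=E+\sum_iB_i^*\Theta_i^{-1}B_i,\\
\Phi(B,E,\Theta)=\log\det W+\tr(B_0W^{-1}B_0^*)-d-\sum_ik_i\eta(\Theta_i),\qquad J(B,E)=\sup_\Theta\Phi(B,E,\Theta).
\end{gather*}
Multiplying $B$ from the left by a unitary matrix does not change $J$. Passing to $(Bh,h^*Eh)$ adds $\log|\det h|^2$ to $\Phi$, and in this way we can always achieve $W=1$. At such a point, with $N=1-B_0^*B_0$ and $dB=\gamma B$, we have
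\begin{equation}\label{dPhi}
\begin{split}
d\Phi={}&2\Re\tr\gamma\Big(B_0B_0^*+\sum_iB_iNB_i^*\Theta_i^{-1}\Big)+\tr(N\,dE)\\
&-\sum_{k_i<\infty}\tr\Big(\Theta_i^{-1}\big(B_iNB_i^*-k_i(\Theta_i-\Theta_i^2)\big)\Theta_i^{-1}d\Theta_i\Big).
\end{split}
\end{equation}

\begin{theorem}\label{var}
\begin{enumerate}
\item[(i)] For every pencil $L$ and all matrices $P,Q>0$, the quantity
$\cL(P,Q)=\log\det Q+\Tr\log\big(P+L(c)Q^{-1}L(c)^*\big)$ is given by
\begin{equation}\label{varformula}
\cL(P,Q)=\min_{g\in GL_d(\mathbb{C})}\big\{\tr(gPg^*)+J(gL,Q)-\log|\det g|^2\big\}.
\end{equation}
\item[(ii)] For admissible $(B,E)$ the function $\Phi-\sum_{k_i<\infty}(k_i-1)\log\det\Theta_i$ is concave in $\Theta$. If $J(B,E)<\infty$, which is the case for $E>0$, then there is a unique maximizer $\Theta$, and both $\Theta$ and $J$ are smooth near $(B,E)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with $P=Q=1$. Let $Y=L(R_1,\ldots,R_m)$ and $\phi=\log\det(1+YY^*)$. The function $\phi$ is $O(\sqrt n)$-Lipschitz for $\|\cdot\|_2$. The normalized Gaussian matrices and the underlying Haar matrices satisfy logarithmic Sobolev inequalities with constants $O(1/n)$ \cite{AGZ,MM}. Herbst's argument gives $\log\mathbb{E}e^{-\phi}=-\mathbb{E}\phi+O(1)$, so that
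\[\cL(1,1)=-\lim_{n\to\infty}\frac1n\log\mathbb{E}e^{-\phi}=-\lim_{n\to\infty}\frac1n\log\mathbb{E}e^{-\|Y^*\xi\|^2},\]
where $\xi$ is an independent standard complex Gaussian vector. We regard $\xi$ as a $d\times n$ matrix and write $\xi=\sqrt n\,V^{1/2}O_0$ with $O_0O_0^*=1$. Let $O_i=O_0\overline{R_i}$ and $\Gamma=(O_iO_j^*)_{i,j=0}^m$. If $B=V^{1/2}L$ and $\mathbf{B}$ is the block column with entries $B_0,\ldots,B_m$, then $\|Y^*\xi\|^2=n\tr(\mathbf{B}^*\Gamma\mathbf{B})$.

Given $\xi$, the matrix $O_i$ is distributed like the first $d$ rows of $R_i$. Its density is proportional to $e^{-n\tr\Gamma_{ii}}$ in the Gaussian case, and to $\det(k_i-\Gamma_{ii})^{\ell_i-n-d}$ on $\{\Gamma_{ii}<k_i\}$ in the truncated case \cite{Col}. Hence $\Gamma$ is independent of the Wishart matrix $V$, and its density on $\{\Gamma>0,\ \Gamma_{00}=1\}$ is proportional to the product of these functions and the Jacobian $(\det\Gamma)^{n-(m+1)d}$. Laplace's method yields
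\[\cL(1,1)=\inf_{V,\Gamma}\Big\{\eta(V)+\tr(\mathbf{B}^*\Gamma\mathbf{B})-\log\det\Gamma+\sum_i\tr\psi_i(\Gamma_{ii})\Big\},\]
where $\psi_i(x)=x-1$ if $k_i=\infty$ and $\psi_i(x)=-(k_i-1)\log\frac{k_i-x}{k_i-1}$ otherwise. In both cases
\[\tr\psi_i(\Gamma_{ii})=\sup_{\Theta_i}\big\{\tr(\Theta_i\Gamma_{ii})-d-\log\det\Theta_i-k_i\eta(\Theta_i)\big\}.\]
All terms are convex in $\Gamma$ and continuous at $\Gamma=1$, so Fenchel duality allows us to interchange $\inf_\Gamma$ and $\sup_\Theta$. For fixed $\Theta$, regarded as a block diagonal matrix, we write
\[\Gamma=\begin{pmatrix}1&H^*\\H&HH^*+\Gamma'\end{pmatrix},\qquad \mathbf{B}=\begin{pmatrix}B_0\\ \mathbf{B}'\end{pmatrix},\qquad W=1+\mathbf{B}'^*\Theta^{-1}\mathbf{B}'.\]
The minimization splits into the two elementary problems
\begin{align*}
\min_H\big\{\|B_0+H^*\mathbf{B}'\|_2^2+\tr(H^*\Theta H)\big\}&=\tr(B_0W^{-1}B_0^*),\\
\min_{\Gamma'>0}\big\{\tr\big(\Gamma'(\Theta+\mathbf{B}'\mathbf{B}'^*)\big)-\log\det(\Gamma'\Theta)-md\big\}&=\log\det W.
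\end{align*}
Apart from $\eta(V)$, the infimum over $\Gamma$ therefore equals $\Phi(B,1,\Theta)+d$. This proves \eqref{varformula} for $P=Q=1$, with an infimum. The general case follows by applying it to $P^{-1/2}LQ^{-1/2}$.

The computation also shows that $J(B,1)<\infty$ (take $\Gamma=1$), and that the function $\Phi_0$ in (ii) is an infimum of affine functions of $\Theta$ if $E=1$. Both facts extend to $E>0$ by scaling, and the concavity extends to all admissible pairs by a limit. In particular $\Phi\to-\infty$ at the finite boundary of the domain of $\Theta$. An unbounded superlevel set of $\Phi$ would contain a ray. Along it $\Phi_0$ is concave and decreases at most logarithmically, so it is nondecreasing, which forces $\Phi\to+\infty$. Thus a finite supremum is attained. As $k_i>1$, the Hessian of $\Phi$ is negative definite, and the implicit function theorem completes the proof of (ii). Finally, the infimum in \eqref{varformula} is attained because $J(gL,Q)\geq\log\det Q-d$.
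\end{proof}

A pencil $L$ is \emph{full} if $\dim\sum_{i=0}^mL_i\cU\geq\dim\cU$ for all subspaces $\cU\subset\mathbb{C}^d$. It is \emph{irreducible} if in addition the inequality is strict for $0\neq\cU\neq\mathbb{C}^d$. Every full pencil is equivalent to a block upper triangular one with irreducible diagonal blocks. The full pencils are exactly those invertible over the free field of noncommutative rational functions, and each rational function can be written as $f=u^*L^{-1}v$ with a full pencil $L$ and vectors $u,v$ \cite{Cohn,FR}. The next theorem shows that $L(c)$ is injective for all full $L$. By \cite[Theorem 1.1]{MSY}, evaluation at $c$ then embeds the free field into the algebra of affiliated operators, and we may define
\[D_f(\lambda)=\tau\log\big(1+\lambda f(c)^*f(c)\big),\qquad\lambda>0.\]
For $f=p^{-1}$ we have $D_f(\lambda)=\int\log(1+\lambda/x)\,d\mu_p(x)$ and $\lambda D_f'(\lambda)=w(-\lambda)$.

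\begin{theorem}\label{rat}
Let $L$ be full. Then $\Lambda(L)>-\infty$, and $\cE(gL,E)=J(gL,E)-\Lambda(gL)$ is a nonnegative function of the admissible pairs $(gL,E)$ with infimum zero. If $L$ is irreducible, the sets $\{(g,E):\|g\|=1,\ \cE(gL,E)\leq C\}$ are compact. For $f=u^*L^{-1}v$ we have
\begin{equation}\label{Dformula}
D_f(\lambda)=\inf_{g,\;E\geq uu^*}\big\{\cE(gL,E)+\lambda\|gv\|^2\big\}=\lim_{\epsilon\to0+}\cL(\lambda vv^*+\epsilon,uu^*+\epsilon)-\Lambda(L).
\end{equation}
The infimum may be restricted to $E>uu^*$, the limit may be differentiated in $\lambda$, and $D_f'$ is an algebraic function.
\end{theorem}

\begin{proof}
Taking the infimum over $P,Q>0$ in \eqref{varformula} gives
\[\Lambda(L)=\inf_{g,\;E>0}\big\{J(gL,E)-\log|\det g|^2\big\}.\]
By Theorem \ref{var}(ii) the infimum does not change if all admissible pairs are allowed. Let $L$ be irreducible. Choosing $\Theta=1$ and $h=W^{-1/2}$, we obtain
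\begin{equation}\label{coercive}
J(gL,E)-\log|\det g|^2\geq\|gL_0h\|_2^2-d-\log|\det g\det h|^2,
\end{equation}
and all entries of the matrices $gL_ih$ are bounded by $\zeta=(d+\|gL_0h\|_2^2)^{1/2}$. Let $\alpha_1\leq\cdots\leq\alpha_d$ and $\beta_1\geq\cdots\geq\beta_d$ be the singular values of $g$ and $h$. By irreducibility, for unitary $U,U'$ and $j<d$ the entries of $ULU'$ in the rows $>j$ and the columns $\leq j$ do not all vanish. By compactness of the unitary group, the $d$ numbers
\[\alpha_2\beta_1,\ \ldots,\ \alpha_d\beta_{d-1},\ \alpha_1\beta_d\]
are therefore at most $C\zeta$. Their product is $|\det g\det h|$, so \eqref{coercive} is bounded below. Moreover, on a sublevel set $\zeta$ is bounded and the product is bounded below, so that each of these numbers is comparable to $1$. If $\alpha_d=1$, the same follows for all $\alpha_j$ and $\beta_j$. As $E\leq W$ and $J$ is lower semicontinuous, the sublevel set is compact. For full $L$, the finiteness of $\Lambda(L)$ follows from the triangular form.

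By multiplicativity of the determinant,
\[\cL(P,Q)-\Lambda(L)=\Tr\log\big(1+|Q^{1/2}L(c)^{-1}P^{1/2}|^2\big).\]
The right-hand side is increasing in $P,Q\geq0$, and it is continuous by dominated convergence for generalized singular values \cite{FK}. Together with Theorem \ref{var} this gives \eqref{Dformula}. The derivatives converge because the functions are concave in $\lambda$.

It remains to prove algebraicity. The function
\[\Psi=\tr\big(g(\lambda vv^*+\epsilon)g^*\big)+\Phi(gL,uu^*+\epsilon,\Theta)-\log|\det g|^2\]
has rational partial derivatives, so the set on which those in $g$ and $\Theta$ vanish is semialgebraic. For fixed $\epsilon$, on each smooth stratum of this set we have $d\Psi=y\,d\lambda$ with $y=\|gv\|^2$, and hence $dy\wedge d\lambda=0$. Its image under $(\epsilon,\lambda,y)$ thus has dimension at most two, and it lies in the zero set of a polynomial which is not divisible by $\epsilon$. At a minimizer of \eqref{varformula} we have $y=\partial_\lambda\cL$. Letting $\epsilon\to0$ gives a nontrivial equation for $D_f'$.
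\end{proof}

\begin{remark}
For Gaussian pencils without constant term, the formula for $\Lambda$ is that of Mai and Speicher \cite{MS} in terms of Gurvits' capacity, and the compactness statement is familiar from operator scaling \cite{Gur}. Variational formulas for shifted matrix semicircular elements have been found by Kargin and by Yin, see \cite{Kar3}. The minimization over Gram matrices is analogous to Austin's variational principle for unitary representations \cite{Aus}.
\end{remark}

\section{Singular values of polynomials in complex Gaussian matrices}

In this section all $k_i$ are infinite, so that $\Theta$ disappears. We denote by $p^{[r]}$ the homogeneous part of degree $r$ of $p$.

\begin{theorem}\label{extremal}
Let all $R_i$ be Gaussian and let $p$ have degree $r\geq1$. Then
\begin{equation}\label{ineq}
\|p^{[r]}\|_2^2\;w(z)^{r+1}\leq z\,(w(z)-1),\qquad z<0,
\end{equation}
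with equality for $p=X_1\cdots X_r$. Moreover, for all $x>0$,
\begin{equation}\label{smallball}
\mu_p([0,x])\leq2\left(\frac{x}{\|p^{[r]}\|_2^2}\right)^{1/(r+1)}\quad\text{and}\quad\mu_p([0,x])\leq18\left(\frac{x}{\|p\|_2^2}\right)^{1/(r+1)}.
\end{equation}
\end{theorem}

\begin{proof}
We use a companion pencil of $p$. Let $Z^j$ be the column of all $m^j$ monomials of degree $j$, so that $Z^0=1$ and $Z^j=\xi^jZ^{j-1}$ with a matrix $\xi^j$ of linear forms. We write $p=\sum_{j<r}\pi^jZ^j$ with rows $\pi^j$ of degree at most one, and we put
\begin{equation}\label{companion}
L=\begin{pmatrix}\xi^1&-1&&\\&\ddots&\ddots&\\&&\xi^{r-1}&-1\\ \pi^0&\cdots&\pi^{r-2}&\pi^{r-1}\end{pmatrix},\qquad Z=\begin{pmatrix}Z^0\\ \vdots\\ Z^{r-1}\end{pmatrix}.
\end{equation}
The block rows are numbered $1,\ldots,r$ and the block columns $0,\ldots,r-1$. If $u$ and $v$ are the first and the last standard basis vector, then $LZ=vp$. Invertible polynomial row and column operations transform $L$ into $p\oplus1$. Hence $L$ is full and $p^{-1}=u^*L^{-1}v$.

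Let $z=-\lambda$, $P=\lambda vv^*+\epsilon$ and $Q=uu^*+\epsilon$, and let $g$ be a minimizer in \eqref{varformula}. After multiplication by a unitary matrix, $g$ is lower triangular. We choose a lower triangular $h$ with $h^*Wh=1$ and put
\[B=gLh,\qquad N=1-B_0^*B_0,\qquad a=h^*u=\overline{h_{11}}\,u,\qquad b=\sqrt\lambda\,gv=\sqrt\lambda\,g_{dd}\,v.\]
The pencil $B$ retains the following properties of $L$: we have $B^{lj}=0$ for $j>l$, and $B^{ll}$ is constant and invertible for $1\leq l<r$. By the choice of $h$ and by \eqref{dPhi},
\begin{align}
aa^*+\epsilon h^*h+\sum_iB_i^*B_i&=1,\label{col}\\
bb^*+\epsilon gg^*+B_0B_0^*+\sum_iB_iNB_i^*&=1.\label{row}
\end{align}
Since $g$ is a minimizer, we also have $d\cL=\tr(g\,dP\,g^*)+\tr(Nh^*dQ\,h)$. As $\cL$ increases with $Q$, this shows $N\geq0$. It also shows $\|b\|^2=\lambda\partial_\lambda\cL$ and $0\leq\epsilon\tr(Nh^*h)\leq\epsilon\,\partial_\epsilon\cL$. The last expression tends to zero along a sequence $\epsilon\to0$, because $\cL$ has a finite limit. Along this sequence Theorem \ref{rat} gives
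\[y:=\|b\|^2-\epsilon\tr(Nh^*h)\longrightarrow w(-\lambda)\in(0,1).\]

We claim that
\begin{equation}\label{flux}
\|a\|^2\geq y\qquad\text{and}\qquad(B^{ll})^*B^{ll}\geq y,\quad1\leq l<r.
\end{equation}
Taking the trace of \eqref{row} and using \eqref{col}, we find $\|b\|^2\leq a^*Na+\epsilon\tr(Nh^*h)$. As $N\leq1$, this is the first claim. For the second one, let $e$ be a unit vector in the column block $l$. Let $\Pi$ be the orthogonal projection onto the span of $e$ and the column blocks $>l$, and let $\Pi'$ be the one onto the row blocks $>l$. The last block row has size one, so both projections have the same rank. Moreover,
\[\Pi a=0,\quad\Pi'b=b,\quad\|(1-\Pi')B_0\Pi\|_2=\|B^{ll}e\|,\quad(1-\Pi')B_i\Pi=0\ \text{ for }i\geq1.\]
By \eqref{col}, the positive semidefinite matrix $\epsilon h^*h+\sum_iB_i^*\Pi'B_i$ acts as the identity on the range of $\Pi$, so it dominates $\Pi$. Multiplying \eqref{row} by $\Pi'$ and taking the trace, we obtain
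\begin{align*}
\tr\Pi'&\geq\|b\|^2+\|\Pi'B_0\|_2^2+\tr(N\Pi)-\epsilon\tr(Nh^*h)\\
&=y+\tr\Pi+\|\Pi'B_0\|_2^2-\|B_0\Pi\|_2^2\;\geq\;y+\tr\Pi-\|B^{ll}e\|^2.
\end{align*}
This proves \eqref{flux}.

The column $\widetilde Z=h_{11}h^{-1}Z$ satisfies $\widetilde Z^0=1$ and $B\widetilde Z=g_{dd}h_{11}vp$, which means
\begin{equation}\label{rec}
\widetilde Z^l=-(B^{ll})^{-1}\sum_{j<l}B^{lj}\widetilde Z^j\quad(1\leq l<r),\qquad g_{dd}h_{11}\,p=\sum_{j<r}B^{rj}\widetilde Z^j.
\end{equation}
For every column $q$ of polynomials, \eqref{col} implies
\[\Big\|\sum_iB_i^{lj}X_iq\Big\|_2^2=\sum_i\|B_i^{lj}q\|_2^2\leq\|q\|_2^2,\]
and for $j=0$ it gives the additional factor $1-\|a\|^2\leq1-y$. Only the linear parts of the blocks $B^{l,l-1}$ contribute to the terms of highest degree in \eqref{rec}. Since $|g_{dd}h_{11}|^2=\|a\|^2\|b\|^2/\lambda\geq y^2/\lambda$, we conclude from \eqref{flux} that
\[\frac{y^2}{\lambda}\,\|p^{[r]}\|_2^2\leq y^{-(r-1)}(1-y).\]
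In the limit this is \eqref{ineq}. The case of equality is \eqref{FC}.

Next, $N\geq0$ means $\|B_0\|\leq1$, so that $\|B^{lj}q\|_2\leq2\|q\|_2$. By induction, \eqref{rec} gives $\sum_{j\leq l}\|\widetilde Z^j\|_2\leq(3y^{-1/2})^l$, and then $y^{r+1}\|p\|_2^2\leq4\cdot9^{r-1}\lambda$. Both bounds in \eqref{smallball} now follow from $\mu_p([0,x])\leq2w(-x)$.
\end{proof}

\begin{remark}\label{Strans}
Let $\|p^{[r]}\|_2=1$. As $w^{r+1}/(1-w)$ increases on $(0,1)$, inequality \eqref{ineq} says that
\[\int\frac{d\mu_p(x)}{x+\lambda}\leq\int\frac{dFC_r(x)}{x+\lambda},\qquad\lambda>0.\]
In terms of the $S$-transform, given by $S(w-1)=w/(z(w-1))$, it reads $S(w-1)\leq w^{-r}$. The $S$-transform is multiplicative, so the general equation of \cite{Neu} becomes an inequality as well. If a polynomial of degree $r-s\geq1$ in Gaussian matrices, with leading part of norm one, is multiplied by $s$ further independent matrices $T_i$ with $k_i=2$, then $w^{r+1}\leq z(w-1)(w+1)^s$ for $z<0$.
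\end{remark}

\section{Density of singular values of polynomials in complex Gaussian and truncated unitary matrices}

We return to arbitrary $k_i\in(1,\infty]$ and first define the order of a rational function. For a pencil $L$ we put $\rho(L)=\infty$ if $L_0$ is singular. Otherwise we put $A_i=-L_0^{-1}L_i$ and
\[\rho(L)=\lim_{j\to\infty}\Big(\sum_{|\sigma|=j}\|A_\sigma\|_2^2\Big)^{1/j},\]
which is the spectral radius of $H\mapsto\sum_iA_i^*HA_i$. This number is invariant under equivalence, and for a block triangular pencil it is the maximum over the diagonal blocks. An irreducible pencil with $\rho(L)>1$ is called \emph{supercritical}, and the entries of its inverse are called \emph{simple poles}.

A function $f=u^*L^{-1}v$ with $\rho(L)\leq1$ is called \emph{tempered}. The tempered functions form an algebra containing the polynomials. Each of them has a power series $\sum_\sigma f_\sigma X_\sigma$, and
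\[\|f\|_{[t]}^2=\sum_\sigma|f_\sigma|^2t^{|\sigma|},\qquad0\leq t<1,\]
is a rational function of $t$. We let $2\omega(f)\in\mathbb{N}_0$ be the order of its pole at $t=1$. To a product
\begin{equation}\label{product}
f_0\,q_1\,f_1\cdots q_j\,f_j,\qquad j\geq0,
\end{equation}
of tempered functions $f_\nu$ and simple poles $q_\nu$ we assign the \emph{weight} $j+\sum_\nu\omega(f_\nu)$. Inverting a block triangular pencil shows that every rational function $f$ is a finite sum of such products. The \emph{order} $\ord f\in\frac12\mathbb{N}_0$ is the least $\kappa$ such that $f$ is a sum of products of weight at most $\kappa$.

We need one lemma for each kind of factor.

\begin{lemma}\label{super}
Let $L$ be supercritical.
\begin{enumerate}
\item[(i)] There is an equivalent pencil $K$ with $\cE(K,0)=0$, whose maximizer $\Theta$ satisfies $\sum_iK_i^*\Theta_i^{-1}K_i=1$ and $K_0K_0^*<\Theta_i$ for all $i$.
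\item[(ii)] If $\|g\|=1$ and $\cE(gL,E)$ is sufficiently small, then $g^{-1}$, the maximizer $\Theta$ and the corresponding matrices $W^{\pm1}$ are bounded by a constant $C$, and $\|E\|\leq C\,\cE(gL,E)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Theorem \ref{rat}, the zeros of $\cE$ with $\|g\|=1$ form a nonempty compact set. We take one of them and scale it from the right to a pair $(K,E)$ with $W=1$ at the maximizer $\Theta$. Let $N=1-K_0^*K_0$ and $F_i=K_iNK_i^*\Theta_i^{-1}$. By \eqref{dPhi},
\[N\geq0,\qquad\tr(NE)=0,\qquad\sum_iF_i=1-K_0K_0^*,\]
and $F_i=k_i(1-\Theta_i)$ if $k_i<\infty$. Thus $\Theta_i$ commutes with $K_iNK_i^*$, so $F_i$ is positive semidefinite and has the same range as $K_iN$. Consequently $K_0,\ldots,K_m$ all map the range of $N$ into the range of $1-K_0K_0^*$, which has the same dimension. By irreducibility, $N=0$ or $N>0$. If $N=0$, then $K_0$ is unitary, $\Theta=1$ and $\sum_iK_i^*K_i\leq1$, which contradicts $\rho(L)>1$. Hence $N>0$ and $E=0$. Moreover,
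\[\Theta_i-K_0K_0^*=\sum_lF_l-F_i/k_i\geq(1-1/k_i)(1-K_0K_0^*)>0,\]
which proves (i).

If $\cE(gL,E)$ is small, then $(g,E)$ is close to the compact set of zeros. On this set $E=0$, the function $\cE$ is smooth, and its gradient in $E$ is positive definite. Therefore $\cE(gL,E)\geq\cE(gL,0)+C^{-1}\tr E\geq C^{-1}\tr E$, and (ii) follows.
\end{proof}

\begin{lemma}\label{temp}
\begin{enumerate}
\item[(i)] A tempered function $f\neq0$ can be written as $u^*M^{-1}v$ with $M=1-\sum_iA_iX_i$ and $\|u\|=1$, in such a way that $H_t=\sum_\sigma t^{|\sigma|}A_\sigma^*A_\sigma$ satisfies $\|H_t\|\leq C(1-t)^{-2\omega(f)}$ for $t<1$.
\item[(ii)] A finite-dimensional space $\cV$ of tempered functions has a basis $(e_\nu)$ such that, for $t$ close to $1$, every $f=\sum_\nu\gamma_\nu e_\nu$ satisfies $|\gamma_\nu|\leq C(1-t)^{\omega(e_\nu)}\|f\|_{[t]}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) we take a representation of minimal size. Then the vectors $A_\sigma v$ span $\mathbb{C}^d$, and so do the vectors $A_\sigma^*u$. Hence $\|A_\sigma\|^2\leq C\sum|f_{\sigma'\sigma\sigma''}|^2$, where $\sigma'$ and $\sigma''$ run through a fixed finite set of words, and (i) follows.

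For (ii) we choose a basis adapted to the increasing subspaces $\{f\in\cV:\omega(f)\leq\omega\}$ and write $\omega_\nu=\omega(e_\nu)$. Consider the Gram matrix of the vectors $\epsilon^{\omega_\nu}e_\nu$ with respect to $\|\cdot\|_{[1-\epsilon]}$. Its entries are bounded, and each is a power of $\epsilon$ times a rational function. It therefore has a limit $G\geq0$ as $\epsilon\to0$, and we have to show $G>0$. Let $G\gamma=0$. The norms increase with $t$, so for every $\theta\geq1$
\[\Big\|\sum_\nu\gamma_\nu\epsilon^{\omega_\nu}e_\nu\Big\|_{[1-\theta\epsilon]}\leq\Big\|\sum_\nu\gamma_\nu\epsilon^{\omega_\nu}e_\nu\Big\|_{[1-\epsilon]}\longrightarrow0.\]
Thus $(\theta^{-\omega_\nu}\gamma_\nu)_\nu\in\ker G$ for all $\theta\geq1$. Separating the powers of $\theta$, we see that each function $f=\sum_{\omega_\nu=\omega}\gamma_\nu e_\nu$ satisfies $\|f\|_{[1-\epsilon]}=o(\epsilon^{-\omega})$. By the choice of the basis, $f=0$.
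\end{proof}

\begin{theorem}\label{main}
Let $k_i\in(1,\infty]$, let $p$ be a nonzero polynomial or rational function, let $\mu_p$ be the distribution of $p(c)^*p(c)$, and put $\kappa=\ord p^{-1}$. If $\kappa=0$, the origin does not belong to the support of $\mu_p$. If $\kappa>0$, then $\mu_p$ is absolutely continuous near the origin and, for some constant $C>0$,
\begin{equation}\label{density}
\frac{d\mu_p}{dx}(x)\sim C\,x^{-\kappa/(\kappa+1)},\qquad x\to0+.
\end{equation}
\end{theorem}

\begin{proof}
Let $f=p^{-1}$. The main task is to show that
\begin{equation}\label{twosided}
C^{-1}\lambda^{1/(\kappa+1)}\leq D_f(\lambda)\leq C\lambda^{1/(\kappa+1)}\qquad\text{for small }\lambda>0.
\end{equation}
Constants do not depend on $\lambda$ or on the small parameter $\delta$ below.

\emph{The upper bound.} The inequality for singular values of sums \cite{FK} gives $D_{f'+f''}(\lambda)\leq2D_{f'}(4\lambda)+2D_{f''}(4\lambda)$. We may therefore assume that $f$ is a single nonzero product \eqref{product} of weight at most $\kappa$, and we construct a good representation of it.

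Let $t=1-\delta$. For each $f_\nu=u^*M^{-1}v$ as in Lemma \ref{temp}(i) we put $\widehat M=\sqrt t\,H_t^{1/2}MH_t^{-1/2}$. From $H_t=1+t\sum_iA_i^*H_tA_i$ we obtain
\begin{equation}\label{Mhat}
\widehat M_0=\sqrt t,\qquad\sum_i\widehat M_i^*\widehat M_i=1-H_t^{-1}.
\end{equation}
For $\nu=0$ we put $B^0=\widehat M$. Then $f_0=a_0^*(B^0)^{-1}b_0$ with $a_0=H_t^{-1/2}u$ and $\|b_0\|\leq C\delta^{-\omega(f_0)}$.

For $\nu\geq1$ let $K$ and $\Theta$ belong to $q_\nu$ as in Lemma \ref{super}(i). The function $q_\nu f_\nu$ is represented by a pencil $\left(\begin{smallmatrix}K&F\\0&M\end{smallmatrix}\right)$ with a constant block $F$. An equivalence replaces $F$ by $Z=F+K\alpha+\beta M$, with arbitrary matrices $\alpha,\beta$. We choose $\beta=-F-K_0\alpha$, so that $Z_0=0$. The further condition $\sum_iK_i^*\Theta_i^{-1}Z_i=0$ reads
\[\alpha+\sum_iK_i^*\Theta_i^{-1}K_0\,\alpha A_i=-\sum_iK_i^*\Theta_i^{-1}FA_i.\]
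We have $\theta=\max_i\|\Theta_i^{-1/2}K_0\|<1$. Fix $t_0\in(\theta^2,1)$. With respect to the norm $\|\alpha H_{t_0}^{-1/2}\|$, the sum on the left is a map of norm at most $\theta/\sqrt{t_0}<1$, so the equation has a solution. A further equivalence multiplies $Z$ by a small constant and ensures $\sum_iZ_i^*\Theta_i^{-1}Z_i\leq1$. These choices do not depend on $\delta$. Hence
\[q_\nu f_\nu=a_\nu^*(B^\nu)^{-1}b_\nu,\qquad B^\nu=\begin{pmatrix}K&ZH_t^{-1/2}\\0&\widehat M\end{pmatrix},\qquad\|a_\nu\|=1,\quad\|b_\nu\|\leq C\delta^{-\omega(f_\nu)}.\]

Let $B$ be the block bidiagonal pencil with diagonal blocks $B^0,\ldots,B^j$ and with the constant blocks $-\delta\,b_{\nu-1}a_\nu^*/\|b_{\nu-1}\|$ above the diagonal. Then $f=a^*B^{-1}b$, where $a=(a_0,0,\ldots,0)$ and $\|b\|\leq C\delta^{-\kappa}$. Let $\Theta^\circ$ be block diagonal, equal to the respective $\Theta$ on the blocks $K$ and to $1$ on the blocks $\widehat M$. By \eqref{Mhat} and the properties of $Z$,
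\[E:=1-\sum_iB_i^*(\Theta_i^\circ)^{-1}B_i\geq aa^*.\]
The right-hand side of \eqref{coercive} is at least $\log|\det L_0|^2$ for any pencil. Therefore $\Lambda(\widehat M)\geq d'\log t$ for a block $\widehat M$ of size $d'$. Using the additivity of $\Lambda$ and $\cE(K,0)=0$, we get
\[\Phi(B,E,\Theta^\circ)-\Lambda(B)\leq d\,(t-1-\log t)+j\delta^2\leq C\delta^2.\]
Up to an error $O(\delta)$, the matrix $N=1-B_0^*B_0$ equals $1-K_0^*K_0$ on the diagonal blocks $K$ and vanishes elsewhere. For $i\geq1$, the columns of the bounded matrix $B_i$ belonging to a block $K$ contain only $K_i$. By \eqref{dPhi}, the gradient of $\Phi$ in $\Theta$ at $\Theta^\circ$ is thus $O(\delta)$. By Theorem \ref{var}(ii), $\Phi$ is concave, with a uniformly negative definite Hessian near $\Theta^\circ$. It follows that $\cE(B,E)\leq C\delta^2$. Now \eqref{Dformula} gives $D_f(\lambda)\leq C\delta^2+C\lambda\delta^{-2\kappa}$, and we choose $\delta^2=\lambda^{1/(\kappa+1)}$.

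Applied to a single block $\widehat M$, the same estimate of $J$ gives $\Lambda(\widehat M)\leq J\leq C\delta^2$. This uses only $\rho(M)\leq1$. Letting $\delta\to0$, we record that
\begin{equation}\label{Lambdatemp}
\Lambda(L)=\log|\det L_0|^2\qquad\text{if }\rho(L)\leq1.
\end{equation}

\emph{The lower bound.} Let $f=u^*L^{-1}v$, where $L$ is block upper triangular with irreducible diagonal blocks $L^{jj}$. Let $\cJ$ be the set of indices of the supercritical blocks and $\cI$ the set of the remaining ones. We put $\delta^2=2D_f(\lambda)$, which tends to zero with $\lambda$. By \eqref{Dformula} there are $g$ and $E>uu^*$ with
\[\cE(gL,E)+\lambda\|gv\|^2\leq\delta^2,\]
and we may take $g$ upper triangular.

For a block diagonal $\Theta$ with blocks $\Theta^j$, let $h$ be upper triangular with $h^*Wh=1$. Then $\|(h^{jj})^{-1}y^j\|^2$ is the minimum of $y^*Wy$ over the vectors $y=(y^1,\ldots,y^j,0,\ldots,0)$ with given $y^j$. By triangularity this implies
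\[\big(h^{jj}(h^{jj})^*\big)^{-1}=E^j+\sum_i(g^{jj}L_i^{jj})^*(\Theta_i^j)^{-1}g^{jj}L_i^{jj},\]
where $E^j>0$ depends on $\Theta$ only through $\Theta^1,\ldots,\Theta^{j-1}$. We can therefore choose the blocks successively. For $j\in\cI$ we take $\Theta^j=1$, and for $j\in\cJ$ we take the maximizer belonging to $(g^{jj}L^{jj},E^j)$. Put $B=gLh$, $a=h^*u$ and $b=\sqrt\lambda\,gv$. Then
\begin{equation}\label{constraint}
\sqrt\lambda\,f=a^*B^{-1}b,\qquad\|b\|\leq\delta,\qquad aa^*+\sum_iB_i^*\Theta_i^{-1}B_i\leq1.
\end{equation}
By \eqref{Lambdatemp} and the additivity of $\Lambda$, the inequality $\Phi(gL,E,\Theta)-\Lambda(gL)\leq\delta^2$ becomes
\begin{equation}\label{split}
\sum_{j\in\cJ}\cE(g^{jj}L^{jj},E^j)+\sum_{j\in\cI}\eta\big((B_0^{jj})^*B_0^{jj}\big)+\sum_{l<j}\|B_0^{lj}\|_2^2\leq\delta^2,
\end{equation}
and all terms are nonnegative.

For $j\in\cJ$ we apply Lemma \ref{super}(ii) after a scalar normalization of $g^{jj}$. It shows that $\Theta^j$ is bounded, that the entries of $(B^{jj})^{-1}$ are linear combinations of those of $(L^{jj})^{-1}$ with bounded coefficients, and that
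\[1-\sum_i(B_i^{jj})^*(\Theta_i^j)^{-1}B_i^{jj}=(h^{jj})^*E^jh^{jj}\leq C\delta^2.\]
Together with the $(j,j)$ block of \eqref{constraint} and with \eqref{split}, this yields
\begin{equation}\label{smallcol}
\|a^j\|\leq C\delta,\qquad\|B_i^{lj}\|\leq C\delta\qquad(j\in\cJ,\ l<j,\ 0\leq i\leq m).
\end{equation}

Next we eliminate the principal submatrix $M=B^{\cI\cI}$. The Schur complement $B^{\cJ\cJ}-B^{\cJ\cI}M^{-1}B^{\cI\cJ}$ has the form $\Delta-U$, where $\Delta=\diag(B^{jj})_{j\in\cJ}$ and $U$ is strictly block upper triangular. Hence
\begin{equation}\label{expansion}
\sqrt\lambda\,f=\varphi+\sum_{\nu=0}^{d-1}\varphi'\,(\Delta^{-1}U)^\nu\Delta^{-1}\varphi'',
\end{equation}
where
\[\varphi=(a^\cI)^*M^{-1}b^\cI,\qquad\varphi'=(a^\cJ)^*-(a^\cI)^*M^{-1}B^{\cI\cJ},\qquad\varphi''=b^\cJ-B^{\cJ\cI}M^{-1}b^\cI.\]
The entries of $\varphi,\varphi',\varphi''$ and $U$ lie in a finite-dimensional space $\cV$ of tempered functions which does not depend on $\lambda$. Indeed, we can take the span of all products of at most $2d+1$ factors, each of which is a variable or an entry of some $(L^{jj})^{-1}$ with $j\in\cI$.

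We claim that these entries have norm $\|\cdot\|_{[t]}\leq C\delta$ for some $t<1$ with $1-t\leq C\delta$. By \eqref{split} we have $\eta(M_0^*M_0)\leq\delta^2$, so that $\|M_0^{-1}\|^2\leq1+C_1\delta$. Let $t=(1-\delta)/(1+C_1\delta)$, $A_i=-M_0^{-1}M_i$ and $\Xi=1-t\sum_iA_i^*A_i$. Then $\Xi\geq1-(1-\delta)\sum_iM_i^*M_i$, and the $(\cI,\cI)$ block of \eqref{constraint} gives
\[\Xi\geq\delta\qquad\text{and}\qquad\Xi\geq a^\cI(a^\cI)^*+C^{-1}\sum_i(B_i^{\cJ\cI})^*B_i^{\cJ\cI}.\]
A telescoping sum shows $\sum_\sigma t^{|\sigma|}A_\sigma^*\Xi A_\sigma\leq1$. Thus $\|e^*M^{-1}y\|_{[t]}\leq C\|y\|$ for all vectors $y$, whenever $ee^*\leq C\Xi$. This applies to $e=a^\cI$ and to the rows $e^*$ of $B_i^{\cJ\cI}$ for $i\geq1$. It applies for $i=0$ too, since these rows have norm at most $\delta$ by \eqref{split}. The claim now follows from \eqref{smallcol} and $\|b\|\leq\delta$, as multiplication by a variable does not increase $\|\cdot\|_{[t]}$.

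By Lemma \ref{temp}(ii), the coefficient of a basis element $e_\nu$ in any of these entries is $O(\delta^{1+\omega(e_\nu)})$. Let $\mathcal{P}$ be the finite family of products \eqref{product} with $j\leq d$, in which the tempered factors are basis elements and the simple poles are entries of the matrices $(L^{ll})^{-1}$, $l\in\cJ$. Then \eqref{expansion} takes the form
\[\sqrt\lambda\,f=\sum_{\pi\in\mathcal{P}}\gamma_\pi\,\pi,\qquad|\gamma_\pi|\leq C\delta^{1+\text{weight}(\pi)}.\]
Let $\kappa'\geq\kappa$ be the least number such that $f$ lies in the span of the members of $\mathcal{P}$ of weight at most $\kappa'$. There is a linear functional which equals $1$ on $f$ and vanishes on all members of smaller weight. Applying it gives $\sqrt\lambda\leq C\delta^{1+\kappa'}$, that is,
\begin{equation}\label{kappaprime}
D_f(\lambda)\geq C^{-1}\lambda^{1/(\kappa'+1)}.
\end{equation}
This completes the proof of \eqref{twosided}.

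\emph{The density.} The function $D_f'(\lambda)=\int(x+\lambda)^{-1}d\mu_p(x)$ is algebraic by Theorem \ref{rat}, so it has a convergent Puiseux expansion at the origin. By \eqref{twosided}, its leading term is $C_0\lambda^{-\kappa/(\kappa+1)}$ with $C_0>0$. For $\kappa>0$, Stieltjes inversion gives absolute continuity near the origin and \eqref{density}, with $C=\frac{C_0}{\pi}\sin\frac{\pi\kappa}{\kappa+1}$.

\emph{The gap.} If $\kappa=0$, then $f$ is tempered with $\omega(f)=0$. The rational function $\tr H_t$ from Lemma \ref{temp}(i) is then bounded on $[0,1)$, so Pringsheim's theorem gives $\rho(M)<1$. We use a decoupling argument from \cite{HL}. If $U$ is a Haar unitary free from the $c_i$, then $(Uc_i)_i$ has the same $*$-distribution as $(c_i)_i$, and the families $c^{(l)}=U^lcU^{-l}$ are free. For a homogeneous polynomial $q$ of degree $j$ we have
\begin{equation}\label{decouple}
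q(Uc)=\sum_\sigma q_\sigma\,c_{\sigma_1}^{(1)}\cdots c_{\sigma_j}^{(j)}\,U^j.
\end{equation}
The Haagerup inequality for free products \cite[Section 3]{DHR} bounds the norm of this sum of reduced words by $(2j+1)(\sum_i\|c_i\|^2)^{1/2}\|q\|_2$. Hence the Neumann series of $M(c)^{-1}$ converges in norm, and $p(c)$ has a bounded inverse.
\end{proof}

\begin{remark}\label{compute}
Comparing \eqref{kappaprime} with the upper bound in \eqref{twosided} shows that $\kappa'=\kappa$. Thus the order of $f$ is already attained within the finite family $\mathcal{P}$ built from any one representation of $f$. Once this representation is in triangular form, finding the order is a problem of linear algebra.
\end{remark}

\section{Density at the origin for irreducible, homogeneous and univariate polynomials}

We now evaluate the exponent $\kappa(p)=\ord p^{-1}$ in \eqref{density}. A nonconstant polynomial is \emph{irreducible} if it is not a product of two nonconstant polynomials. We put $\rho(p)=\infty$ if $p(0)=0$, and otherwise
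\[\rho(p)=\limsup_{j\to\infty}\Big(\sum_{|\sigma|=j}\big|(p^{-1})_\sigma\big|^2\Big)^{1/j}.\]

\begin{theorem}\label{cases}
Let $p=p_1\cdots p_l$ be a factorization into irreducible polynomials.
\begin{enumerate}
\item[(i)] If $l=1$, then $\kappa(p)$ equals $0$, $\frac12$ or $1$ according as $\rho(p)<1$, $\rho(p)=1$ or $\rho(p)>1$.
\item[(ii)] In general, $\kappa(p)$ is at most the number of factors with $\rho(p_\nu)\geq1$. In particular $\kappa(p)\leq\deg p$.
\item[(iii)] If $p$ is homogeneous, then $\kappa(p)=l$.
\item[(iv)] If $m=1$ and $p$ has the distinct zeros $\zeta$ with multiplicities $n_\zeta$, then $\kappa(p)$ is the largest among $0$, the numbers $n_\zeta$ with $|\zeta|<1$, and the numbers $n_\zeta-\frac12$ with $|\zeta|=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
We note that multiplication by polynomials increases neither $\omega$ nor the order.

For (i) we bring the pencil \eqref{companion} into triangular form with irreducible diagonal blocks. It is then a product of unipotent matrices and of the matrices $1\oplus L^{jj}\oplus1$. Irreducibility of full polynomial matrices, in the sense of factorization, is invariant under stable association \cite[Chapter 3]{Cohn}. Hence all diagonal blocks but one, say $K$, have polynomial inverses, and $p\oplus1$ and $K\oplus1$ differ by invertible polynomial matrices. So $p^{-1}$ and the entries of $K^{-1}$ are obtained from each other by sums and products with polynomials, and $\rho(p)=\rho(K)$.

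If $\rho(K)>1$, then $\kappa(p)\leq1$. As $p^{-1}$ is not tempered, it is not a sum of products of weight less than one, and $\kappa(p)=1$. If $\rho(K)<1$, then $\omega(p^{-1})=0$. If $\rho(K)=1$, the Perron-Frobenius theorem gives a nonzero $H\geq0$ with $\sum_iA_i^*HA_i=H$, where $A_i=-K_0^{-1}K_i$. Its kernel is invariant under all $A_i$, so $H>0$ by irreducibility. Thus $\sum_{|\sigma|=j}\|A_\sigma\|_2^2$ is bounded above and below, and $\kappa(p)=\omega(p^{-1})=\frac12$.

For (ii) we insert these representations into $p^{-1}=p_l^{-1}\cdots p_1^{-1}$. Each factor with $\rho>1$ contributes at most one simple pole. The homogeneous parts of the other factors have bounded norms $\|\cdot\|_2$ if $\rho=1$, and exponentially decaying norms if $\rho<1$. This norm is multiplicative on homogeneous polynomials. In a tempered product containing $\nu\geq1$ factors with $\rho=1$, the part of degree $j$ therefore has norm $O(j^{\nu-1})$, which gives $\omega\leq\nu-\frac12$. For $\nu=0$ we get $\omega=0$. This proves (ii).

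In (iii) the factors are homogeneous, so $\kappa(p_\nu)=1$ by (i). In \eqref{decouple} they involve disjoint groups of the free families $c^{(j)}$, which shows $\mu_p=\mu_{p_1}\boxtimes\cdots\boxtimes\mu_{p_l}$. By the proof of Theorem \ref{main}, $w(-\lambda)\sim C_0\lambda^{1/(\kappa+1)}$. The $S$-transform from Remark \ref{Strans} is thus comparable to $w^{-\kappa}$ as $w\to0+$, and its multiplicativity gives $\kappa(p)=l$.

In (iv), partial fractions show that $\kappa(p)$ is the largest of the orders of the functions $(X_1-\zeta)^{-n_\zeta}$. We represent each of them by a Jordan block and use Remark \ref{compute}. For $|\zeta|\geq1$ the family $\mathcal{P}$ contains no simple poles, so the order equals $\omega$, which is $0$ for $|\zeta|>1$ and $n_\zeta-\frac12$ for $|\zeta|=1$. For $|\zeta|<1$ the tempered factors in $\mathcal{P}$ are polynomials and the only simple pole is $(X_1-\zeta)^{-1}$, so the order is $n_\zeta$.
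\end{proof}

\begin{remark}
Already in degree two there are four different singularities. Up to positive constants, the densities behave as follows, for all $k_i\in(1,\infty]$:
\[\begin{array}{c|cccc}
p&1-X_1X_2&X_1X_2+X_2X_1&(X_1-1)^2&X_1X_2\\ \hline
d\mu_p/dx&x^{-1/3}&x^{-1/2}&x^{-3/5}&x^{-2/3}
\end{array}\]
\end{remark}

\begin{remark}
The restrictions on the $k_i$ cannot simply be dropped. For an untruncated Haar unitary matrix and $p=X_1-1$, the density behaves like $x^{-1/2}$ instead of $x^{-1/3}$, so Theorem \ref{main} fails for $k_1=1$. For $p=(X_1-1)^2$ and $k_1=1$, the function $w(-\lambda)$ is comparable to $\lambda^{1/4}$, which violates \eqref{ineq}. By continuity, \eqref{ineq} also fails when $k_1$ is close to $1$, although the bound $\kappa(p)\leq\deg p$ holds for every $k_1>1$.
\end{remark}

\end{document}
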